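# The Worst-Case Size of Branch-and-Bound Proofs for Integer Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many nodes branch-and-bound (B&B), with branching on single variables and no cuts, can be forced to examine on an infeasible equality knapsack whose coefficients are distinct positive integers, at most $A$, with greatest common divisor 1. When the number of variables is unrestricted, the answer is $\exp(\pi\sqrt{2A/3}+O(\log A))$. It drops to $\Theta(4^{\sqrt A}A^{-1/4})$ if no coefficient is a nonnegative integer combination of the others. For every fixed number of variables, we find the exact leading term in both cases.

**Keywords:** integer programming, knapsack problem, branch-and-bound proofs, Frobenius number, partitions.

## 1 Introduction

A single knapsack constraint is enough to defeat linear programming-based B&B. Jeroslow [10] and Chvátal [4] showed this for 0–1 variables, and Kolpakov and Posypkin [12] gave both upper and lower bounds in that setting. Lower bounds are now also known for trees that use sparse [2] or arbitrary [7] disjunctions. Our subject is ordinary branching on unbounded integer variables.

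Aardal and Lenstra [1] identified hard instances of the equation $a_1x_1+\dots+a_nx_n=a_0$ in nonnegative integers. Their coefficients are *decomposable*: $a=pM+r$, with $M$ large. Krishnamoorthy [13] bounded the size of an infeasibility proof from below by
$$\frac{4\,a_0^{n-1}}{(n-1)!\,a_2\cdots a_n}, \tag{1}$$
and deduced that such instances need on the order of $M^{n-1}$ nodes. Krishnamoorthy and Pataki [14] proved a lower bound for decomposable knapsacks in the form of a binomial coefficient. These results leave open how much harder a knapsack with coefficients of the same size can be, and whether decomposable instances are the hardest.

We answer both questions. As in [13], the coefficients are distinct and have greatest common divisor 1. We call them *irredundant* if none is a nonnegative integer combination of the others. This is the situation after dominated variables have been deleted. Over all infeasible instances with coefficients at most $A$, the maximum size of the smallest B&B tree is as follows.

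| Coefficients | $n$ fixed, up to $O_n(A^{n-2})$ | $n$ unrestricted |
|---|---|---|
| distinct | $\dfrac{4A^{n-1}}{(n-1)\,((n-1)!)^2}$ | $\exp\big(\pi\sqrt{2A/3}+O(\log A)\big)$ |
| irredundant | $\dfrac{4A^{n-1}}{(n-1)^{n-1}\,(n-1)!}$ | $\Theta\big(4^{\sqrt A}A^{-1/4}\big)$ |

Every entry is attained by decomposable knapsacks. The upper right entry is about $13.00^{\sqrt A}$, whereas (1) never exceeds $4\cdot 7.39^{\sqrt A}$ on any instance. The lower bounds in the second row come from consecutive integers, and binomial bounds of this kind are already in [14]. What is new in that row is that no irredundant knapsack does better. The proof rests on a bound for the Frobenius number in terms of the harmonic mean of the coefficients. We also show that every run of the algorithm is within a factor $nA$ of the best one, so the two exponential rates do not depend on the branching rule.

We first fix the algorithm and the measure of size.

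## 2 The branch-and-bound algorithm

Let $n\ge2$, let $0<a_1<\dots<a_n$ be integers with greatest common divisor 1, and let $a_0$ be a positive integer. We study
$$P=\{x\in\mathbb R^n \mid ax=a_0,\ x\ge0\},$$
and call the instance *infeasible* if $P\cap\mathbb Z^n=\emptyset$. Unlike [13], we do not require $a_0$ to exceed the coefficients or be coprime to them.

We use the binary branching algorithm of [13]. A node is a box $\{x\mid l\le x\le u\}$, and the root has $l=0$ and $u=\infty$. A box that misses $P$ is pruned. Otherwise the algorithm picks any point $x^*$ of $P$ in the box and any index $i$ with $x_i^*\notin\mathbb Z$. It adds $x_i\le\lfloor x_i^*\rfloor$ to form the left child and $x_i\ge\lceil x_i^*\rceil$ to form the right child. For an infeasible instance, $\mathrm N(a,a_0)$ denotes the least number of nodes, including the root, over all such choices.

Call an integer point $x\ge0$ *light* if $ax<a_0$ and *heavy* if $ax>a_0$. In an infeasible instance, every such point is one or the other. A box is pruned exactly when $u$ is light or $l$ is heavy. The leaves of a finished tree partition the nonnegative integer points.

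## 3 Infeasible knapsacks and the Frobenius number

Let $S$ be the set of nonnegative integer combinations of $a_1,\dots,a_n$. The Frobenius number $F=F(a)$ is the largest integer outside $S$, so infeasible instances have $a_0\le F$. In this section $A=a_n$, and we put
$$\sigma=\frac1{a_2}+\dots+\frac1{a_n}.$$

Schur proved $F<a_1A$ (see [3]), and Vitek [17] proved $F<a_2A/2$ for $n\ge3$. Dixmier [5] settled a conjecture of Erdős and Graham [6] with a bound that implies $F<A^2/(n-1)$. For irredundant coefficients, Selmer [16] showed $F<2a_1A/n$. We need the following estimates.

**Theorem 3.1.**

1. *For $1\le j\le n-1$, we have $jF<a_jA$.*
2. *If the coefficients are irredundant, then $\sigma<\ln2$ and $F<A/\sigma+2A$.*

Statement 1 interpolates between the first three bounds above. Statement 2 is the main tool for irredundant knapsacks. Selmer's bound gives only $F\sigma<2A$, and its factor 2 cannot be removed. To see this, take the $2k$ coefficients
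$$kd,\ (k+1)d,\dots,(2k-1)d,\quad b,\ b+d,\dots,b+(k-1)d,$$
with $\gcd(b,d)=1$, $d$ large and $b\gg kd$. Here $F\ge(d-1)b-d$, while $a_1A/n$ is close to $db/2$. Half of these coefficients contribute almost nothing to $\sigma$, which is why we work with $\sigma$ instead of $n/a_1$.

We use two elementary facts. First, let $m\in S$ be positive. If every residue class modulo $m$ contains an element of $S$ that is at most $D$, then
$$F\le D-m. \tag{2}$$
Second, let $G\subset S$ be a finite set of positive integers with greatest common divisor $\gamma$, and let $F'$ be the Frobenius number of $G/\gamma$. Every residue modulo $\gamma$ is a sum of at most $\gamma-1$ coefficients. Hence, as in [3],
$$F\le\gamma F'+(\gamma-1)A. \tag{3}$$

For a subset $B$ of $\mathbb Z_m$, write $hB$ for the set of sums of $h$ of its elements, with $0B=\{0\}$. Kneser's theorem [11] states that, for $h\ge1$,
$$|hB|\ge h|B+H|-(h-1)|H|,$$
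where $H$ is the stabilizer of $hB$. Its use for the Frobenius problem goes back to [6]. The device of closing the generators under small sums, used for Statement 1, follows [5, 8].

**Lemma 3.2.** *Let $m\ge2$, and let $B\subseteq\mathbb Z_m$ contain 0 and generate $\mathbb Z_m$. Let $h$ be the largest integer with $hB\ne\mathbb Z_m$, and suppose that $h(|B|-1)>m$. Then there is a factorization $m=qw$ such that the classes modulo $q$ split $B$ into nonempty parts $B_0\ni0,B_1,\dots,B_L$, with $L\ge1$, and*

(i) *$hL<q$;*

(ii) *$|B_i|+|B_j|\ge w+2$ for $i\ne j$;*

(iii) *no nonzero translation of $\mathbb Z_q$ preserves the set of these $L+1$ classes.*

*Proof.* Let the stabilizer $H$ of $hB$ have order $w$ and index $q$. Kneser's theorem gives $(q-1)w\ge|hB|\ge(hL+1)w$, which proves (i) and $q\ge2$. Since $B$ generates the group, $L\ge1$.

Next, $|B|-1>qw/h>Lw$. Each part has at most $w$ elements, so (ii) follows. Finally, a translation that preserves $B+H$ also preserves $h(B+H)=hB$, and so lies in $H$. □

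*Proof of Statement 1.* We first prove the following claim.

*Let $0<t<A$. Let $C\subseteq\{0,\dots,t\}$ contain $0$ and $t$, and contain every sum of two of its elements that is at most $t$. Suppose that $C\cup\{A\}$ has greatest common divisor 1. Let $S'$ be the semigroup it generates, $F'$ its Frobenius number, and $c=|C|-1$. Then $cF'<tA$.*

Regard $C$ as a subset $B$ of $\mathbb Z_A$, and define $h$ as in Lemma 3.2. By (2), $F'\le(h+1)t-A<ht$. This proves the claim if $hc\le A$. Otherwise the lemma applies, with $A=qw$.

Let $0=b_0<b_1<\dots<b_L$ be the least elements of the parts, and write $b=b_1$. Since $|B_i|\le(t-b_i)/q+1$, property (ii) gives
$$b_i+b_j\le2t-A<t\qquad(i\ne j).$$
If also $2b\le t$, then $b+b_i\in C$ for every $i$, contradicting (iii). Therefore $2b>t$. This forces $L=1$, and then $\gcd(b,q)=1$.

Put $g=w-|B_0|$. By (ii),
$$g+1\le|B_1|-1\le(t-b)/q<w/2. \tag{4}$$
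The semigroup $T=\{v\mid qv\in S'\}$ misses at most $g$ integers of $[0,w)$. We show that it contains every integer $f\ge2g$. Let $f$ be the least counterexample. For each $v\in[0,f]$, one of $v$ and $f-v$ is missing from $T$, so at least $(f+1)/2$ integers of $[0,f]$ are missing. By minimality, at most $g$ are missing if $f<w$, and at most $g+1$ if $f\ge w$. Both cases are impossible, the second by (4).

The numbers $0,b,\dots,(q-1)b$ meet all classes modulo $q$. Hence
$$F'<2gq+(q-1)b\le qy,\qquad\text{where } y=b+qg.$$
By (4), $y\le t$. Moreover,
$$c=|B_0|+|B_1|-1\le w-g+(t-b)/q=(A+t-y)/q.$$
Thus $cF'<y(A+t-y)\le tA$, and the claim holds.

Now take $t=a_j$ and $C=S\cap[0,t]$, so that $c\ge j$. Let $\gamma$ be the greatest common divisor of $C\cup\{A\}$, and note that $c\gamma\le t$. Apply the claim after dividing by $\gamma$, and then use (3):
$$cF<\frac{tA}{\gamma}+c(\gamma-1)A\le tA.\qquad\square$$

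*Proof of Statement 2.* Put $m=a_1$. Irredundant coefficients are distinct modulo $m$. Hence $n\le m$ and
$$\sigma\le\frac1{m+1}+\dots+\frac1{2m-1}<\ln2.$$
Let $B\subseteq\mathbb Z_m$ be the set of their residues, and define $h$ as in Lemma 3.2. By (2), $F<(h+1)A$, which suffices if $h\sigma\le1$. Otherwise $h(n-1)>m$, and the lemma applies with $m=qw$.

Take the least coefficient in each of the $L+1$ classes modulo $q$, and let $b$ be the largest of these. Then $b>m$, so $b$ is not in the class of $m$. We bound both $F$ and $\sigma$ in terms of $b$.

Let $B_*$ be a largest part. By (ii), $|B_*|+|B_i|>w$ for every $i$, including the case $B_i=B_*$. By the pigeonhole principle, each $B_*+B_i$ is a full class modulo $q$ in $\mathbb Z_m$.

Fix $v\in\mathbb Z_m$. Since $(h+1)B=\mathbb Z_m$, the class of $v$ modulo $q$ is the class of $B_*$ plus the classes of $h+1$ parts, with repetition allowed. Represent $h$ of these parts by their least coefficients. What remains of $v$ lies in some $B_*+B_i$. So $v$ is the residue of an element of $S$ that is at most $hb+2A$, and (2) gives
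$$F<hb+2A. \tag{5}$$

Now split $\sigma$ by classes modulo $q$.

- The class of $m$ contains at most $w-1$ further coefficients, and contributes at most $(w-1)/m$.
- The class of $b$ contains at most $(A-b)/q+1$ coefficients, each at least $b$. It contributes at most $(A/b-1)/q+1/m$.
- Each of the other $L-1$ classes contributes at most $w/m=1/q$.

Adding these contributions gives
$$\sigma\le\frac{L-1+A/b}{q}\le\frac{LA}{qb}.$$
By (i), $hb<A/\sigma$. Together with (5), this completes the proof. □

From here on, $A$ is any integer with $A\ge a_n$. Theorem 3.1 and inequality (3) remain valid.

## 4 The smallest tree for a knapsack problem

For $1\le k\le n$, let $R_k$ be the number of light points with $x_1=\dots=x_k=0$. Thus $R_1\ge\dots\ge R_n=1$. The lower bound below is the standard argument for decision trees of monotone functions, which counts extreme points on both sides of the threshold.

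**Theorem 4.1.** *The following hold for every infeasible instance.*

1. $\mathrm N(a,a_0)=4R_1+2(R_2+\dots+R_n)-1$.
2. *Every run of the algorithm examines at most $nA\cdot\mathrm N(a,a_0)$ nodes.*

*Proof of Statement 1.* For each point counted by $R_1$, raise $x_1$ as far as possible while keeping the point light. Since $a_1$ is the least coefficient, the result is a maximal light point. It must be the upper corner of its leaf.

For each point counted by $R_k$, raise $x_k$ until the point first becomes heavy. Since the coefficients increase, the result is a minimal heavy point, and its first nonzero coordinate is $x_k$. It must be the lower corner of its leaf. All these points lie in different leaves, so every tree has at least $R_1+\sum_{k=1}^nR_k$ leaves.

For the converse, fix the variables in the order $x_n,\dots,x_1$. Consider one of the $R_k$ light assignments to $x_{k+1},\dots,x_n$. If $k\ge2$, branch on $x_k\le t$ or $x_k\ge t+1$ for $t=0,1,\dots$, continuing in the right child until it is pruned. Each step is allowed: take $x_k^*$ slightly above $t$ and put the remaining capacity on $x_1$. This produces one leaf, and the left children are the light assignments at the next level. If $k=1$, one branching produces two leaves.

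The number of leaves matches the lower bound. A binary tree with $\lambda$ leaves has $2\lambda-1$ nodes. □

*Proof of Statement 2.* Branching on $x_i$ creates a right child whose lower corner $l$ satisfies $l-\mathbf e_i\le x^*$. Hence $l-\mathbf e_i$ is light. Different right children have different lower corners, so the number of branchings is at most $n$ times the number of light points.

Since $F<a_1A$, every coordinate of a light point is less than $A$. There are therefore at most $AR_1$ light points, and at most $1+2nAR_1$ nodes. □

In particular, $\mathrm N(a,a_0)$ is largest at $a_0=F$, and $4R_1\le\mathrm N(a,a_0)\le2(n+1)R_1$.

Comparing lattice points with unit cubes shows that $R_1$ is at least the volume of the simplex $\{a_2x_2+\dots+a_nx_n<a_0,\ x\ge0\}$. It exceeds this volume by at most the number of its points with a zero coordinate among $x_2,\dots,x_n$, which is at most $(n-1)A^{n-2}$. Since also $R_k\le A^{n-k}$,
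$$\mathrm N(a,a_0)=\frac{4\,a_0^{n-1}}{(n-1)!\,a_2\cdots a_n}+O_n(A^{n-2}). \tag{6}$$
For fixed $n$, then, the bound (1) is exact up to this error, and it remains to find the best coefficients.

## 5 Two extremal decomposable knapsack problems

Let $W_n(A)$ be the maximum of $\mathrm N(a,a_0)$ over infeasible instances with $n$ variables and $a_n\le A$. Let $W(A)=\max_nW_n(A)$. Define $V_n(A)$ and $V(A)$ in the same way for irredundant coefficients. Both families below are classical examples with large Frobenius number (see [5, 6]).

Put $p=(1,2,\dots,n-1,n-1)$, and let $Q_n(K)$ count the nonnegative integer solutions of $p_2x_2+\dots+p_nx_n\le K$. For $A\ge2n-1$, set
$$d=\Big\lfloor\frac{A-1}{n-1}\Big\rfloor,\qquad K=(n-1)(d-1)-1,\qquad a=pd+\mathbf e_n,\qquad a_0=d(K+1)-1. \tag{7}$$
If $x\ge0$ and $px\le K$, then $x_n<d-1$, so $ax<a_0$. If $px\ge K+1$, then $ax>a_0$. Hence the instance is infeasible and has $R_1=Q_n(K)$. Also $a_n\le A$ and $K\ge A-2n+1$.

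**Theorem 5.1.** *For fixed $n\ge2$,*
$$W_n(A)=\frac{4A^{n-1}}{(n-1)\,((n-1)!)^2}+O_n(A^{n-2}).$$
*Moreover, $W(A)=\exp\big(\pi\sqrt{2A/3}+O(\log A)\big)$.*

*Proof.* Statement 1 of Theorem 3.1 gives $p_jF<a_jA$ for all $j$, including $j=n$. As $p_2\cdots p_n=(n-1)\,(n-1)!$, the upper bound for fixed $n$ follows from (6). The instance (7) matches it, because $Q_n(K)\ge K^{n-1}/((n-1)!\,p_2\cdots p_n)$.

The same inequalities show that every light point of every infeasible instance satisfies $px<A$. Hence
$$R_1\le Q_n(A-1). \tag{8}$$
Let $\mathcal P$ denote the partition function. By adding a slack variable $x_1$, we see that $Q_n(K)$ counts the nonnegative integer solutions of $px=K$. Once $x_n$ is fixed, these are partitions into parts at most $n-1$. Thus $Q_n(A-1)\le A\,\mathcal P(A)$, and $W(A)\le2A(A+1)\mathcal P(A)$.

Conversely, at most $A$ partitions of $A$ have fewer than three parts. From any other partition, delete the three largest parts, and write the smallest of them as $n-1$. What remains is a partition of a number at most $A-3(n-1)\le A-2n+1$ into parts at most $n-1$. For given deleted parts, there are at most $Q_n(A-2n+1)$ possibilities, and this is at most $W(A)$ by (7). Therefore $\mathcal P(A)\le A+A^3W(A)$.

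The Hardy–Ramanujan formula $\mathcal P(A)\sim e^{\pi\sqrt{2A/3}}/(4\sqrt3A)$ [9] finishes the proof. □

Most coefficients in (7) are multiples of the first. For an irredundant family, again let $A\ge2n-1$, and set
$$M=A-n+1,\qquad h=\Big\lfloor\frac{M-2}{n-1}\Big\rfloor,\qquad a=(M,M+1,\dots,A),\qquad a_0=(h+1)M-1. \tag{9}$$
The coefficients are irredundant because $A<2M$. If $\sum x_i\le h$, then $ax\le hM+M-2<a_0$. If $\sum x_i\ge h+1$, then $ax>a_0$. So the instance is infeasible, and $R_1=\binom{h+n-1}{n-1}$.

Our main result says that this family is extremal.

**Theorem 5.2.** *The following hold for irredundant knapsacks.*

1. *For fixed $n\ge2$,*
$$V_n(A)=\frac{4A^{n-1}}{(n-1)^{n-1}\,(n-1)!}+O_n(A^{n-2}).$$
2. $V(A)=\Theta\big(4^{\sqrt A}A^{-1/4}\big)$.

*Proof of Statement 1.* In (9) we have $h=A/(n-1)-O(1)$, which gives the lower bound. For the upper bound, (6) shows that it suffices to prove
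$$\prod_{j=2}^n\frac F{a_j}\le\Big(\frac{A}{n-1}\Big)^{n-1}+O_n(A^{n-2}).$$
If $a_1<A/(n-1)^{n-1}$, this follows from $F/a_n<a_1$ and $F/a_j<A$. Otherwise $A\sigma\le(n-1)^n$, and Theorem 3.1 gives $\sum_{j\ge2}F/a_j<A+2(n-1)^n$. The inequality of arithmetic and geometric means then applies. □

*Proof of Statement 2.* Take $n-1=\rho=\lfloor\sqrt A\rfloor$ in (9). Then $h\ge\rho-2$, so $R_1\ge\binom{2\rho-2}{\rho}$. This has order $4^{\sqrt A}A^{-1/4}$.

For the upper bound, let $A$ be large and $a_0=F\ge1$. Define
$$z_j=\frac{a_j\sqrt A\,\ln2}{F},\qquad Z_k=\prod_{j>k}\frac1{1-e^{-z_j}},\qquad \psi(z)=\frac{-z\ln(1-e^{-z})}{(\ln2)^2}.$$
A point is light exactly when $\sum z_jx_j<\sqrt A\ln2$. Summing $e^{-\sum z_jx_j}$ over the points counted by $R_k$ gives $R_k\le2^{\sqrt A}Z_k$. Direct substitution gives
$$Z_1=2^{\Psi\sqrt A},\qquad\text{where }\ \Psi=\frac FA\sum_{j=2}^n\frac{\psi(z_j)}{a_j}.$$

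We have $0<\psi\le1$. Indeed, with $v=e^{-z}$, the numerator of $\psi$ is $\ln v\,\ln(1-v)$, which is symmetric about $v=1/2$. Its derivative has the sign of $(1-v)\ln(1-v)-v\ln v$. That function is concave on $[0,1/2]$ and vanishes at both ends, so the numerator is largest at $v=1/2$. Also, $\psi$ tends to 0 at $0$ and at $\infty$. The estimate $-\ln(1-v)\le v/(1-v)$ gives $\psi(z)<0.015$ for $z\ge6.9$.

By Theorem 3.1,
$$\Psi\le F\sigma/A<1+2\sigma<3. \tag{10}$$
The next lemma controls the term $2\sigma$.

**Lemma 5.3.** *If $\sigma\sqrt A\ge600$, then $\Psi<0.9$.*

*Proof.* By (10), $F<3A/\sigma$. A coefficient $a_j>A/20$ therefore has $z_j>\sigma\sqrt A\,(\ln2)/60>6.9$. Together, such coefficients contribute less than $3\cdot0.015$ to $\Psi$.

Let $a_1,\dots,a_\ell$ be the remaining coefficients. We may assume $\ell\ge2$. Divide them by their greatest common divisor $\gamma$. This gives an irredundant set, with Frobenius number $F'$ and reciprocal sum $\sigma'=\gamma\sum_{j=2}^\ell1/a_j$. Theorem 3.1 gives $\sigma'<\ln2$ and $F'\sigma'<3A/20$. By (3),
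$$F\sum_{j=2}^\ell\frac1{a_j}\le F'\sigma'+\frac{\gamma-1}{\gamma}A\sigma'<0.85A.$$
Hence $\Psi<0.045+0.85<0.9$. □

We return to the theorem. If $\Psi<0.9$, then $\mathrm N(a,F)\le2(A+1)2^{1.9\sqrt A}$, which is small enough. So assume $\Psi\ge0.9$. Lemma 5.3 and (10) give $\Psi<1+1200/\sqrt A$, and hence
$$2^{\sqrt A}Z_1=O(4^{\sqrt A}). \tag{11}$$

It remains to gain the factor $A^{-1/4}$. Let $J=\{j\ge2\mid\psi(z_j)\ge0.1\}$. There are absolute constants $0<\alpha<\beta$ with $z_j\in[\alpha,\beta]$ for all $j\in J$. By (10), indices outside $J$ contribute less than $0.3$ to $\Psi$. Each index in $J$ contributes at most $F/(Aa_j)\le1/(\alpha\sqrt A)$. Thus $|J|\ge0.6\,\alpha\sqrt A$.

Fix $k\le|J|/2$. For $j>k$, let $X_j$ be independent random variables with
$$\Pr[X_j=i]=(1-e^{-z_j})e^{-iz_j}\qquad(i=0,1,\dots),$$
and put $Y=\sum_{j>k}z_jX_j$. Then
$$R_k=Z_k\;\mathbb E\big[e^Y\,\mathbf 1\{Y<\sqrt A\ln2\}\big]. \tag{12}$$

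For a random variable $U$, write $\kappa(U)=\sup_y\Pr[y\le U\le y+\alpha/2]$. The Kolmogorov–Rogozin inequality [15] states that independent variables $U_j$ satisfy
$$\kappa\Big(\sum U_j\Big)\le C_0\Big(\sum\big(1-\kappa(U_j)\big)\Big)^{-1/2},$$
with an absolute constant $C_0$. At least $|J|/2$ indices of $J$ exceed $k$, and each has $1-\kappa(z_jX_j)=e^{-z_j}\ge e^{-\beta}$. Therefore $\kappa(Y)=O(A^{-1/4})$. Splitting the range of $Y$ in (12) into intervals of length $\alpha/2$ and summing a geometric series gives
$$R_k=O\big(2^{\sqrt A}Z_kA^{-1/4}\big).$$

The $z_j$ increase with $j$, so $z_2,\dots,z_k\le\beta$ and $Z_k\le(1-e^{-\beta})^{k-1}Z_1$. By (11),
$$R_k=O\big((1-e^{-\beta})^{k}\,4^{\sqrt A}A^{-1/4}\big)\qquad(1\le k\le|J|/2).$$
There are at most $A$ larger values of $k$. For each of them $R_k\le R_{\lfloor|J|/2\rfloor}$, which is smaller than $4^{\sqrt A}$ by a factor $e^{\Omega(\sqrt A)}$. Summing over $k$ in Theorem 4.1 proves the statement. □

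## 6 Comparison with earlier bounds

The size of the tree depends on the choices made by the algorithm, contrary to a remark in [13]. For $a=(26,49)$ and $a_0=391$, that paper counts 48 nodes. Here $R_1=8$, so Theorem 4.1 gives a tree with 33 nodes.

The four-variable example of [13] is $a=(322,323,645,968)$, with a reported lower bound of about $3.6\times10^6$ nodes. For $A=968$, the family (7) gives $a=(322,644,966,967)$ and $a_0=310085$. This instance needs at least $962^3/27$ nodes. In the other direction, every infeasible instance with $n=4$ and $a_4\le968$ has $px\le967$ at all light points. This gives $R_1\le975^3/108$, $R_2\le\binom{324}{2}$ and $R_3\le323$. Hence
$$3.29\times10^7<W_4(968)<3.45\times10^7.$$

When $n$ grows, volume no longer gives the right answer. Since $p_jF<a_jA$, the bound (1) is at most
$$\frac{4A^{n-1}}{((n-1)!)^2}\le4e^{2\sqrt A}$$
on every infeasible instance. The true worst case has exponent $\pi\sqrt{2/3}\approx2.565$ in place of 2.

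The worst-case effect of deleting dominated variables can be read off from Theorems 5.1 and 5.2. For fixed $n$, the ratio $W_n(A)/V_n(A)$ tends to $(n-1)^{n-2}/(n-1)!$. This equals 1 for $n\le3$ and grows exponentially afterwards. For unrestricted $n$, the deletion lowers the base of the worst case from about 13 to exactly 4.

## 7 Conclusions and Remarks

For B&B on single variables, decomposable knapsacks are asymptotically the hardest infeasible knapsacks with distinct coefficients of a given size. For fixed $n$, the bound of [13] has the right order, and (7) and (9) attain the best leading constants. For unrestricted $n$, the worst case is the partition function up to a polynomial factor. With irredundant coefficients, it is a central binomial coefficient up to a constant factor.

The results carry over to the integer branching rule of [13], which creates one child for each possible value of a variable. Under that rule, every light point reaches a node with one free variable, and such a node contains at most one maximal light point. So at least $R_1$ nodes are needed. Fixing $x_n,\dots,x_2$ in this order uses $R_1+\dots+R_n$ nodes. Theorems 5.1 and 5.2 therefore hold with the leading factor 4 in the fixed-$n$ formulas replaced by 1.

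Our bounds do not cover cuts or general disjunctions. Like the instances in [14], both (7) and (9) are refuted by a single branching on a hyperplane. We leave two questions open. The first is to determine the polynomial factor in $W(A)$. The second is whether the term $2A$ can be dropped from Statement 2 of Theorem 3.1, which would give $R_1\le4^{\sqrt A}$ for every irredundant knapsack.
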